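# Constant-Factor Approximation Algorithms and Hardness for Half-Duplex Routing and Scheduling in Millimeter-Wave Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense millimeter-wave (mmWave) networks use multi-hop wireless backhauling to reach base stations that have no fiber. With half-duplex radios, fair scheduling of such a network is NP-hard even without interference, and the known approximation ratios for the max-min throughput deteriorate with the number of radio frequency (RF) chains. We remove this dependence. Under the no interference model, a randomized polynomial-time algorithm achieves a fraction $1/2+10^{-6}$ of the optimal max-min throughput, for any topology, capacities and RF chain numbers. The ratio of a second algorithm approaches $7/12$ when every link can occupy only a vanishing fraction of the RF chains at its ends. Conversely, every ratio above $2/3$ is NP-hard to achieve, even in that regime, assuming the Unique Games Conjecture, for which a proof appeared in 2026.

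## I. Introduction

A mmWave cell is small, and laying fiber to every cell is expensive. In a self-backhauled network, only the *macro* base stations (BSs) are wired, and the *relay* BSs are fed over one or more wireless hops. Narrow beams allow many data streams to run at once, but two hardware limits remain. A BS needs one RF chain per stream, and a half-duplex BS cannot send while it receives.

Yuan, Lin, Widmer and Hollick [1] studied *maximum throughput fair scheduling* (MTFS) in this setting. Under the no interference (NI) model, they solved the full-duplex problem in polynomial time and proved the half-duplex problem NP-hard. Their best approximation algorithm for the latter is parallel data stream scheduling (PDS) [1, Theorem 7]. Its guarantee is at most $1/r^M_{\max}$ under realistic spatial multiplexing and at most $r_{\min}/r^M_{\max}$ under maximum spatial multiplexing. Here $r^M_{\max}$ is the largest RF chain number of a relay BS and $r_{\min}$ is the smallest of any BS. Both guarantees can be arbitrarily close to zero.

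This paper shows that the best achievable ratio is a constant and locates it between $1/2$ and $2/3$. Let $\sigma$ be the largest fraction of a node's RF chains that one link can occupy. For the max-min throughput of half-duplex networks under the NI model, we prove the following.

1. The ratio $1/2+10^{-6}$ is achievable in randomized polynomial time for every network (Theorem 1).
2. So is every ratio below $\frac{7}{12}(1+\sqrt\sigma+2\sigma)^{-1}$, up to an arbitrarily small constant (Theorem 2).
3. Under the Unique Games Conjecture, every ratio above $2/3$ is NP-hard to achieve, however small the constant $\sigma$ is (Theorem 3).

The first result improves on PDS whenever $r^M_{\max}\ge2$ under realistic multiplexing, and whenever $r^M_{\max}\ge 2r_{\min}$ under maximum multiplexing. For nearly uniform networks with maximum multiplexing, PDS keeps the better guarantee. The excess $10^{-6}$ is not optimized. It shows that $1/2$, the limit of black-box submodular maximization, is not the limit for this problem.

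We review earlier work in §II and fix the model in §III. §IV reduces scheduling to submodular maximization. The two algorithms follow in §V and §VI, and the hardness result in §VII. §VIII adds interference, and §IX concludes.

## II. Related Work

Besides PDS, the paper [1] gives two algorithms based on fractional coloring. They also handle interference, and their ratios likewise decay with the RF chain numbers. Dai et al. [2] proposed heuristics for nodes that can serve all their neighbors at once. Gómez-Cuba and Zorzi [3] treated that regime by integer programming and left the case of fewer RF chains than neighbors for future work. When RF chains are unlimited, choosing one timeslot is the maximum directed cut problem, for which Goemans and Williamson [4] gave the ratio $0.796$. We know of no earlier constant ratio for arbitrary RF chain numbers.

The closest algorithmic work is by Kutiel and Rawitz [5] on carpool matching, in which every sender has a single outgoing arc. They obtained the ratio $1/2$ by showing that the objective is submodular. Lemma 2 extends this observation to capacities at both ends, and the underlying phenomenon goes back to Shapley [6]. The double greedy algorithm of Buchbinder et al. [7] attains $1/2$ for any non-negative submodular function. No algorithm with polynomially many value queries improves this constant [8]. The passage from single timeslots to schedules is the approximate separation method of [9], [10]. Thus §IV combines known ideas, and the main contributions are in §V–§VII.

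Our algorithms also use projected gradient steps [11], hyperplane rounding [4], and contention resolution in the spirit of [12]. The hardness proof follows the long code framework of Khot et al. [13] and uses hypercontractivity as in [14]. Vertex boundaries in long codes were exploited for vertex expansion in [15]. The Unique Games Conjecture is due to Khot [16], and a recent preprint [17] gives a proof of it.

## III. System Model

We use the model of [1]. A *directed network* $D=(V,E)$ is a loopless directed multigraph with $n$ nodes and $m$ arcs. Its nodes are the macro BSs $B(D)$ and the relay BSs $M(D)$. No arc enters a macro BS, and every relay BS is reachable from one. Node $v$ has $r(v)\ge1$ RF chains. An arc $e$ is a data stream with rational capacity $c(e)>0$.

The parallel arcs from $u$ to $v$ form a *link* $l=(u,v)$. Their number satisfies $d(l)\le\min(r(u),r(v))$. This is the realistic spatial multiplexing model REAL-SU-SM. The maximum model MAX-SU-SM is the special case in which equality holds and parallel arcs have equal capacity. We put
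$$\sigma=\max_{l=(u,v)}\frac{d(l)}{\min(r(u),r(v))}.$$

We write $\delta^+(v)$ and $\delta^-(v)$ for the arcs leaving and entering $v$, and $\delta^+(S)$ for the arcs from $S$ to $V\setminus S$. Also, $t^+=\max(t,0)$.

**Definition 1 (Half-duplex subgraph).** An arc set $J$ is a *half-duplex subgraph* if $J\subseteq\delta^+(S)$ for some $S\subseteq V$ and every node $v$ meets at most $r(v)$ arcs of $J$.

Under the NI model, which we assume until §VIII, these are exactly the feasible timeslots. Let $h_v(J)$ be the capacity of the arcs of $J$ entering $v$ minus that of the arcs leaving $v$. A *unit time schedule* assigns lengths $t_J\ge0$ with sum 1 to half-duplex subgraphs. Its *max-min throughput* is
$$\theta=\min_{v\in M(D)}\sum_J t_Jh_v(J),$$
and $\theta^*$ denotes the optimum. As in [1], approximation ratios refer to $\theta/\theta^*$, not to the secondary objective of total throughput.

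## IV. From Half-Duplex Scheduling to Submodular Maximization

By linear programming duality,
$$\theta^*=\min_p\ \max_J\sum_{e=(u,v)\in J}c(e)(p_v-p_u),\tag{1}$$
where $p$ ranges over the probability vectors supported on $M(D)$. The inner problem is the following one.

**Definition 2 (MWHS).** Given positive rational arc weights $w$, the *maximum weight half-duplex subgraph* problem asks for a half-duplex subgraph of the largest weight, denoted by $\mathrm{OPT}$.

**Lemma 1.** *Suppose that a polynomial-time algorithm achieves expected weight at least $\rho\,\mathrm{OPT}$ for MWHS on every subgraph of $D$, where $1/\rho$ is polynomially bounded. Fix $\delta\in(0,1)$. Then one can compute in polynomial time a unit time schedule that has $\theta\ge(1-\delta)\rho\,\theta^*$ with probability at least $1-2^{-n}$.*

For a set $S$ of transmitters, let $f(S)$ be the maximum weight of a half-duplex subgraph inside $\delta^+(S)$. This is a bipartite $b$-matching problem, so $f$ is computable in polynomial time, and $\mathrm{OPT}=\max_Sf(S)$.

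Call $z\in[0,1]^{\delta^+(S)}$ a *fractional solution for $S$* if its values at each node $v$ sum to at most $r(v)$. By total unimodularity, $f(S)$ is also the maximum of $w\cdot z$ over the fractional solutions.

**Lemma 2.** *The function $f$ is submodular.*

**Lemma 3 (Double greedy [7]).** *Given $X\subseteq Y\subseteq V$, a randomized polynomial-time procedure returns a set $S$ such that*
$$\mathbb Ef(S)\ge\tfrac14f(X)+\tfrac14f(Y)+\tfrac12f(T)\qquad\text{whenever }X\subseteq T\subseteq Y.$$

*Proof.* See Appendix A for the three lemmas. ∎

Taking $X=\emptyset$ and $Y=V$ already gives every ratio below $1/2$.

## V. Approximation Algorithm for General Half-Duplex Networks

To pass $1/2$, we fix the roles of a few random nodes before running double greedy. This frees some RF chains of the optimal solution for other arcs. Either those arcs yield a gain, or a directed cut algorithm already does well.

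### A. The Algorithm

Scale the weights so that $\max_ew_e=1$. Let $Q$ be the polytope of all $(x,y)\in[0,1]^E\times[0,1]^V$ with
$$x_e\le\min(y_u,1-y_v)\qquad\text{for all }e=(u,v),$$
$$x(\delta^+(v))\le r(v)y_v,\qquad x(\delta^-(v))\le r(v)(1-y_v)\qquad\text{for all }v.$$
Here $y_v$ represents the share of time in which $v$ transmits.

Let $H$ be a maximum weight arc set with at most $r(v)$ arcs entering and at most $r(v)$ arcs leaving each node $v$. It is found by bipartite $b$-matching. Every set $H\cap\delta^+(S)$ is a half-duplex subgraph.

Set $\epsilon=1/200$, $\gamma=1+0.78\epsilon^2$ and $\delta_0=0.02\epsilon^2$. For $\xi\in[-1,1]$, define
$$\omega(\xi)=\begin{cases}1,&\xi\le0,\\(1+\xi)(1+\xi^2/2),&\xi\ge0,\end{cases}\qquad\lambda(\xi)=\frac{2\omega(-\xi)+\xi^2}{\omega(\xi)}.$$
Given $(x,y)\in Q$, each arc $e=(u,v)$ has the parameters
$$a=y_u,\qquad b=1-y_v,\qquad \xi=2a-1,\qquad\zeta=2b-1,$$
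$$s=\epsilon\omega(\xi),\qquad\bar s=\epsilon\omega(-\xi),\qquad t=\epsilon\omega(\zeta),\qquad\bar t=\epsilon\omega(-\zeta),$$
and the discounted weight $g_e=w_e(1-\bar s)(1-\bar t)$.

**Algorithm 1 (MWHS in a general network).**

1. Run the directed cut algorithm of [4] on $H$ and record the arcs of the cut.
2. Start from $(x,y)=(0,0)$ and repeat $\lceil2m(n+m)/\delta_0^2\rceil+1$ times:
   - Independently put each node $v$ in $X$ with probability $\epsilon\omega(2y_v-1)$, in $N$ with probability $\epsilon\omega(1-2y_v)$, and otherwise in neither set.
   - Apply Lemma 3 to $X$ and $Y=V\setminus N$. Record a subgraph of weight $f(S)$.
   - Round $\big(x+\frac{\delta_0}{m}(\gamma w-g),\,y\big)$ to multiples of $\delta_0^2/(10m(n+m))$. Replace $(x,y)$ by the Euclidean projection of this point onto $Q$.
3. Return the heaviest recorded subgraph.

### B. Approximation Ratio in Terms of Max-Min Throughput

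Fix an optimal subgraph $J^*\subseteq\delta^+(S^*)$ with incidence vector $x^*$. The next three lemmas concern one iteration. For each arc, put
$$\Gamma^+_e=s(1-\bar t)\big[\lambda(\xi)-7\epsilon(b\lambda(\xi)-1)^+\big],$$
$$\Gamma^-_e=t(1-\bar s)\big[\lambda(\zeta)-7\epsilon(a\lambda(\zeta)-1)^+\big].$$

**Lemma 4.** *We have $\mathbb Ef(X)\ge\sum_ew_ex_e\Gamma^+_e$ and $\mathbb Ef(Y)\ge\sum_ew_ex_e\Gamma^-_e$.*

**Lemma 5.** *The set $T=(S^*\cup X)\setminus N$ satisfies*
$$\mathbb Ef(T)\ge g\cdot x^*+\epsilon^2(1-3\epsilon)\,w\big(H\setminus\delta^+(S^*)\big).$$

**Lemma 6.** *Every arc with $x_e>0$ satisfies*
$$\Gamma_e:=\tfrac12\Gamma^+_e+\tfrac12\Gamma^-_e+(1-\bar s)(1-\bar t)+\frac{\epsilon^2(1-3\epsilon)}{\max(a,b)}\ \ge\ \gamma.$$

**Theorem 1.** *For every half-duplex network under the NI model, a randomized polynomial-time algorithm returns a unit time schedule. With probability at least $1-2^{-n}$, this schedule has*
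$$\theta\ge\big(\tfrac12+10^{-6}\big)\theta^*.$$

*Proof.* See Appendix B for the lemmas and the theorem. ∎

## VI. Approximation Algorithm for Low-Rank Links

When $\sigma$ is small, the load of a node is a sum of many small contributions. Independent choices of roles then waste few RF chains.

**Lemma 7.** *Let $p\in[0,1]^V$, and let $\tilde x\ge0$ satisfy $\tilde x_e\le p_u(1-p_v)$ for each arc $e=(u,v)$ and*
$$\tilde x(\delta^+(v))\le r(v)p_v,\qquad\tilde x(\delta^-(v))\le r(v)(1-p_v)$$
*for each node. If $S$ contains each $v$ independently with probability $p_v$, then $\mathbb Ef(S)\ge w\cdot\tilde x/(1+\sqrt\sigma+2\sigma)$.*

The vector $p$ is drawn with the help of a semidefinite program.

**Algorithm 2 (MWHS with low-rank links).**

1. Maximize $w\cdot x$ over $(x,y)\in Q$ and symmetric matrices $W\succeq yy^{\mathsf T}$, subject to $W_{vv}=y_v$ for each node and $x_e\le y_u-W_{uv}$ for each arc $e=(u,v)$.
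2. With probability $7/12$, set $p=y$. Otherwise, draw a centered Gaussian vector $G$ with covariance $C=W-yy^{\mathsf T}$ and set
$$p_v=\tfrac12+\operatorname{sign}(G_v)\min(y_v,1-y_v).$$
3. Draw $S$ as in Lemma 7 and return a subgraph of weight $f(S)$.

**Lemma 8.** *Let $e=(u,v)$ have $x_e>0$. Put $a=y_u$, $b=1-y_v$, $\alpha=p_u$ and $\beta=1-p_v$. Then*
$$\mathbb E\min\Big(\frac\alpha a,\ \frac\beta b,\ \frac{\alpha\beta}{x_e}\Big)\ge\frac7{12}.$$

**Theorem 2.** *Fix $\delta>0$. For every half-duplex network under the NI model, a randomized polynomial-time algorithm returns a unit time schedule. With probability at least $1-2^{-n}$, this schedule has*
$$\theta\ge\Big(\frac{7}{12(1+\sqrt\sigma+2\sigma)}-\delta\Big)\theta^*.$$

*Proof.* See Appendix C for the lemmas and the theorem. ∎

For small $\delta$, this bound is stronger than Theorem 1 when $\sigma\le1/60$.

## VII. Half-Duplex MTFS Is Hard to Approximate Beyond 2/3

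A *unique game* with $R$ labels is a simple graph with a permutation $\pi_{ss'}=\pi_{s's}^{-1}$ of $[R]$ on each edge $ss'$. A labeling $\ell$ satisfies this edge if $\pi_{ss'}(\ell(s))=\ell(s')$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

The Unique Games Conjecture states that for every $\eta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. Theorem 1.1 of [17] gives the conjecture in this form.

**Theorem 3.** *Assume the Unique Games Conjecture, and fix $\rho>2/3$ and $\sigma_0>0$. It is NP-hard to approximate $\theta^*$ within the ratio $\rho$ for half-duplex networks under the NI and REAL-SU-SM models, even if $\sigma\le\sigma_0$.*

*Proof.* See Appendix D. The reduction uses two kinds of arcs. One kind is limited by the number of streams, and the other by the RF chains. A good labeling exploits both kinds at once. Without one, any gain on the first kind is lost on the second. ∎

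## VIII. Extension to Pairwise Link Interference

In the pairwise interference (PI) model of [1], certain pairs of links may not share a timeslot. The ratios in [1, Theorem 6] depend on the numbers of RF chains and streams. The following one does not.

**Corollary 1.** *Suppose that each link of a half-duplex network interferes with at most $\Delta$ others. Then the ratio $(\frac12+10^{-6})/(\Delta+1)$ is achievable in randomized polynomial time under the PI model.*

*Proof.* Greedily partition the links into at most $\Delta+1$ classes without internal interference. One class contains a fraction $1/(\Delta+1)$ of the weight of the best feasible timeslot. Run Algorithm 1 on each class and keep the best result. Appendix B gives the ratio $\frac12+1.6\cdot10^{-6}$ within each class, and the proof of Lemma 1 applies unchanged to the PI model. ∎

## IX. Conclusion

Without interference, the max-min throughput of any half-duplex backhaul network can be approximated within a constant above $1/2$, and within nearly $7/12$ when $\sigma$ is small. Under the Unique Games Conjecture, $2/3$ is an upper limit in both cases. The exact threshold remains open, as does a comparable hardness result for MAX-SU-SM. The algorithms run in polynomial time, but we make no claim about their speed in practice.

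## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $\rho'=(1-\delta/2)\rho$. A run never exceeds $\mathrm{OPT}$, so it reaches $\rho'\mathrm{OPT}$ with probability at least $\delta\rho/2$. By taking the best of polynomially many runs, we may assume that all calls below reach $\rho'\mathrm{OPT}$, except with total probability $2^{-n}$.

For a trial value $q$, run the ellipsoid method [18] on the set of probability vectors $p$ on $M(D)$ with $\sum_vp_vh_v(J)\le q$ for all $J$. At a query $p$, delete the arcs with $p_v\le p_u$ and solve MWHS approximately with the weights in (1). If the resulting subgraph has weight above $q$, use its inequality as the cut. Otherwise abort.

An abort implies $\theta^*\le q/\rho'$ by (1). If there is no abort, the method finds polynomially many subgraphs whose inequalities have no common solution. By duality, the best schedule on these subgraphs has $\theta>q$, and a linear program of polynomial size finds it.

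Serving the relays one at a time along paths shows that $\min_ec(e)/n^2\le\theta^*\le\sum_ec(e)$. Hence polynomially many powers of $1-\delta/2$ suffice as trial values for one of them to lie in $[(1-\delta/2)\rho'\theta^*,\rho'\theta^*)$. That trial does not abort. Return the best schedule found. ∎

*Proof of Lemma 2.* For $0\le\pi\le w$, let $\phi_v(\pi)$ be the largest $\pi$-weight of at most $r(v)$ arcs leaving $v$. Let $\psi_v(\pi)$ be the largest $(w-\pi)$-weight of at most $r(v)$ arcs entering $v$. Put
$$\Phi(S,\pi)=\sum_{v\in S}\phi_v(\pi)+\sum_{v\notin S}\psi_v(\pi).$$
Clearly $f(S)\le\Phi(S,\pi)$.

Equality holds for some $\pi$. Indeed, duality gives $p_v,\mu_e\ge0$ with $p_u+p_v+\mu_e\ge w_e$ on $\delta^+(S)$ and $f(S)=\sum_vr(v)p_v+\sum_e\mu_e$. Set $\pi_e=\min(w_e,p_u+\mu_e)$ on $\delta^+(S)$. Set $\pi_e=0$ if the head of $e$ is in $S$, and $\pi_e=w_e$ on all remaining arcs. Then $\Phi(S,\pi)\le f(S)$.

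We have
$$\phi_v(\pi)=\int_0^\infty\min\big(r(v),\,|\{e\in\delta^+(v):\pi_e>t\}|\big)\,dt.$$
So $\phi_v$ is nondecreasing and $\phi_v(\pi\wedge\pi')+\phi_v(\pi\vee\pi')\le\phi_v(\pi)+\phi_v(\pi')$. The function $\psi_v$ is nonincreasing and satisfies the same inequality. It follows that
$$\Phi(S\cup T,\pi\wedge\pi')+\Phi(S\cap T,\pi\vee\pi')\le\Phi(S,\pi)+\Phi(T,\pi').$$
Here we use monotonicity for the nodes in exactly one of $S$ and $T$, and the lattice inequality for the others. Choosing optimal $\pi$ and $\pi'$ proves the lemma. ∎

*Proof of Lemma 3.* While $X\ne Y$, pick $v\in Y\setminus X$ and let $a=f(X+v)-f(X)$ and $b=f(Y-v)-f(Y)$. Submodularity gives $a+b\ge0$. Add $v$ to $X$ if $b\le0$, and delete $v$ from $Y$ if $a\le0<b$. If $a,b>0$, add with probability $a/(a+b)$ and delete otherwise. Finally return $S=X=Y$.

For the analysis, apply each move to $T$ as well. Only one of the two moves changes $T$. By submodularity, adding lowers $f(T)$ by at most $b^+$, and deleting lowers it by at most $a^+$.

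The deterministic moves therefore do not decrease $f(X)+f(Y)+2f(T)$. A random move changes its expectation by at least $(a^2+b^2-2ab)/(a+b)\ge0$. Its final value is $4f(S)$. ∎

### B. Proof of Theorem 1

We use three facts:
$$1\le\omega\le3,\qquad\omega\lambda\le7,\qquad y\,\lambda(2y-1)\le1\quad(0\le y\le1).\tag{2}$$
The first two are immediate, and the third is an equality for $y\ge1/2$. For $2y-1=-\tau<0$, we have $\lambda=2+2\tau+2\tau^2+\tau^3$, so $y\lambda\le1-\tau^4$.

*Proof of Lemma 4.* Fix a node $v$ with $b=1-y_v>0$. Let $x_{uv}$ be the sum of $x$ over the link $(u,v)$, and consider the nodes $u$ with $x_{uv}>0$. Put
$$\lambda_u=\lambda(2y_u-1),\qquad\beta_u=\frac{x_{uv}}{b\,r(v)},\qquad k_u=b\lambda_u\beta_u,\qquad k_u^0=\min(k_u,\beta_u).$$
Then $\sum_u\beta_u\le1$. Since $x_{uv}\le r(v)y_u$, (2) gives $k_u\le1$.

Hold a lottery that is independent of $X$. First choose at most one *primary* candidate, taking $u$ with probability $k_u^0$. Then make each other $u$ a *secondary* candidate independently with probability $(k_u-k_u^0)/(1-k_u^0)$. Overall, $u$ is a candidate with probability $k_u$.

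A node $u\in X$ *wins* if it is primary, or if it is secondary and no other candidate lies in $X$. There is at most one winner. Let $\pi_u(X)\le k_u$ be the probability that $u$ wins, given $X$. For each arc $e=(u,v)\in\delta^+(X)$ with $x_e>0$, set
$$z_e=r(v)\,\pi_u(X)\,x_e/x_{uv}.$$
These values sum to at most $r(v)$ at $v$. Also $z_e\le\lambda_ux_e\le x_e/y_u$. Doing this for all $v$ thus gives a fractional solution for $X$.

Condition on $u\in X$ and $v\notin X$, which has probability $s(1-\bar t)$. If $k_u\le\beta_u$, then $\pi_u(X)=k_u$ and $z_e=\lambda_ux_e$.

Otherwise $k_u^0=\beta_u<1$. Given that $u$ is secondary, another node $u'$ is a candidate with probability at most $k_{u'}/(1-\beta_u)$. By (2), the probability that some other candidate lies in $X$ is at most
$$\sum_{u'\ne u}\frac{\epsilon\,\omega(2y_{u'}-1)\,b\lambda_{u'}\beta_{u'}}{1-\beta_u}\le7\epsilon b.$$
The conditional mean of $\pi_u(X)$ is therefore at least $k_u-7\epsilon b(k_u-\beta_u)$. Equivalently, that of $z_e$ is at least $x_e[\lambda_u-7\epsilon(b\lambda_u-1)]$.

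This proves the first bound. The second follows by reversing all arcs and replacing $y$ by $1-y$, which exchanges $X$ and $N$. ∎

*Proof of Lemma 5.* Let $J'$ consist of the arcs of $J^*$ with tail outside $N$ and head outside $X$. Then $J'\subseteq\delta^+(T)$ and $\mathbb Ew(J')=g\cdot x^*$. Let $\varphi_v=1-\deg_{J'}(v)/r(v)$ be the idle fraction of the RF chains of $v$.

Give value 1 to the arcs of $J'$. Give value $\varphi_u\varphi_v$ to each arc $(u,v)$ of $H\setminus\delta^+(S^*)$ that lies in $\delta^+(T)$. The two arc sets are disjoint, and $H\cap\delta^+(T)$ has degree at most $r(v)$ at each $v$. So this is a fractional solution for $T$.

It remains to show that each arc $(u,v)\in H\setminus\delta^+(S^*)$ has expected value at least $\epsilon^2(1-3\epsilon)$. There are three cases.

1. Let $u\notin S^*$ and $v\in S^*$. With probability at least $\epsilon^2$, we have $u\in X$ and $v\in N$. The arc then lies in $\delta^+(T)$, and $\varphi_u=\varphi_v=1$.
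2. Let $u,v\in S^*$. With probability at least $\epsilon(1-3\epsilon)$, we have $u\notin N$ and $v\in N$. The arc then lies in $\delta^+(T)$, and $\varphi_v=1$. The partners of $u$ in $J^*$ lie outside $S^*$, so they differ from $u$ and $v$. Each of them is in $X$ with conditional probability at least $\epsilon$. Hence the conditional mean of $\varphi_u$ is at least $\epsilon$.
3. The case $u,v\notin S^*$ is symmetric to the second. ∎

*Proof of Lemma 6.* By symmetry, assume $a\ge b$. Then $b\lambda(\xi)\le1$ by (2). The definition of $\lambda$ gives $\frac12s\lambda(\xi)=\bar s+\frac\epsilon2\xi^2$ and $\frac12t\lambda(\zeta)=\bar t+\frac\epsilon2\zeta^2$. Write $A=|\xi|$, $B=|\zeta|$ and $\Sigma=A^2+B^2$. Then
$$\Gamma_e\ge1-\epsilon^2\omega(-\xi)\omega(-\zeta)+\tfrac\epsilon2(1-3\epsilon)\Sigma-\tfrac72\epsilon^2\omega(\zeta)\big(a\lambda(\zeta)-1\big)^++\frac{\epsilon^2(1-3\epsilon)}a.$$
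Since $\omega(\pm\tau)\le1+\tau+\tau^2$ for $\tau\in[0,1]$, we have
$$\omega(-\xi)\omega(-\zeta)\le1+A+B+3\Sigma,$$
$$\omega(\zeta)\big(a\lambda(\zeta)-1\big)\le(1+A)\big(1+B+\tfrac32B^2\big)-1\le A+B+3\Sigma.$$
Also $1/a\ge2(1-A)$. Substituting $\epsilon=1/200$ yields
$$\frac{\Gamma_e-1}{\epsilon^2}\ge0.97-6.5A-4.5B+85\Sigma\ge0.97-\frac{6.5^2+4.5^2}{340}>0.78.\qquad∎$$

*Proof of Theorem 1.* The iterates $(x,y)$ are deterministic. Let $Z$ be the expected weight returned by Algorithm 1. Step 1 gives $Z\ge0.79\,w(H\cap\delta^+(S^*))$ by [4].

Fix an iteration. The values $x_e/\max(a,b)$, taken as zero when $x_e=0$, form a fractional solution of the $b$-matching problem that defines $H$. Hence $w(H)\ge\sum_ew_ex_e/\max(a,b)$. Lemmas 3–6 now give
$$2Z\ge\gamma\,w\cdot x+g\cdot(x^*-x)-\epsilon^2(1-3\epsilon)Z/0.79.$$
With $\ell=\gamma w-g\in[0,1]^E$, this implies
$$(2+1.25\epsilon^2)Z\ge\gamma\,\mathrm{OPT}-\ell\cdot(x^*-x).\tag{3}$$

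The point $(x^*,\mathbf 1_{S^*})$ lies in $Q$, and its squared distance from the first iterate is at most $n+m$. If $\ell\cdot(x^*-x)>\delta_0$, the step along $\ell$ lowers the squared distance by at least $\delta_0^2/m$. Rounding raises it by at most $\delta_0^2/(2m)$, and projection does not raise it.

Some iteration therefore has $\ell\cdot(x^*-x)\le\delta_0\le\delta_0\,\mathrm{OPT}$. By (3),
$$\frac Z{\mathrm{OPT}}\ge\frac{1+0.76\epsilon^2}{2+1.25\epsilon^2}>\frac12+1.6\cdot10^{-6}.$$
Each projection is a convex quadratic program of polynomial encoding length, solvable exactly in polynomial time [19]. Lemma 1 with $\delta=10^{-6}$ completes the proof. ∎

### C. Proof of Theorem 2

*Proof of Lemma 7.* Put $k_e=\tilde x_e/(p_u(1-p_v))\le1$, with $k_e=0$ if $\tilde x_e=0$. Define the loads
$$L_u^+=\frac1{r(u)}\sum_{e=(u,v)}k_e\mathbf 1[v\notin S],\qquad L_v^-=\frac1{r(v)}\sum_{e=(u,v)}k_e\mathbf 1[u\in S].$$
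Each load has mean at most 1. It is a sum of independent terms in $[0,\sigma]$, one for each link. Its variance is thus at most $\sigma$, and
$$\mathbb E(L-1)^+\le\tfrac12\mathbb E|L-\mathbb EL|\le\tfrac12\sqrt\sigma.$$
The values
$$z_e=\frac{k_e}{1+(L_u^+-1)^++(L_v^--1)^+},\qquad e=(u,v)\in\delta^+(S),$$
form a fractional solution for $S$. Conditioning on $e\in\delta^+(S)$ changes only one term of each of the two loads, by at most $\sigma$. The conditional mean of the denominator is therefore at most $1+\sqrt\sigma+2\sigma$. Jensen's inequality gives the claim. ∎

*Proof of Lemma 8.* The choice $p=y$ contributes $\frac7{12}\min(1,ab/x_e)$, which suffices if $x_e\le ab$. Assume $x_e>ab$, so that $0<a,b<1$. By symmetry, assume $a\ge b$. Write $\bar a=1-a$ and $\hat a=\min(a,\bar a)$, and likewise for $b$. Since $x_e\le b$, we have $x_e=ab+\tau\bar ab$ for some $\tau\in(0,1]$.

We now consider the Gaussian choice of $p$. From $x_e\le ab-C_{uv}$, the correlation of $G_u$ and $-G_v$ is at least $\tau\kappa$, where $\kappa=\sqrt{\bar ab/(a\bar b)}\le1$. Their signs have correlation at least $\frac2\pi\arcsin(\tau\kappa)\ge\frac2\pi\tau\kappa$.

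The minimum in the lemma is at least $\frac\alpha a\min(1,a\beta/b)$. Put
$$\Psi_\pm=\min\big(1,\ a(\tfrac12\pm\hat b)/b\big),\qquad\mu=\tfrac4\pi\tau\kappa\hat a.$$
The expectation of the minimum is then at least $\Theta/(4a)$, where
$$\Theta=(1+\mu)\Psi_++(1-\mu)\Psi_-.$$
We claim that
$$\Theta\ge1+\tfrac94\tau\hat a^2.\tag{4}$$

*Case $b\ge1/2$.* Here $\Psi_\pm\ge\frac12\pm\bar b$. Also $b\bar b\ge a\bar a$, which gives $\kappa\bar b\ge\bar a$. Hence $\Theta\ge1+2\mu\bar b\ge1+\frac8\pi\tau\hat a^2$, and (4) follows.

*Case $b<1/2$.* Let $a_0=\min(a,\frac12)$ and $k=a_0/b\ge1$. Then $\Psi_+\ge\frac12+a_0$ and $\Psi_-\ge\min(1,\frac k2-a_0)$. If $\Psi_-=1$, then $\Theta=2$ and (4) holds. So assume $\Psi_-\ge\frac k2-a_0$.

We have $\kappa\ge\hat a/(a_0k)$. For $a\le\frac12$, this follows from $a\bar a\ge b\bar b$. For $a\ge\frac12$, it follows from $\sqrt{t/(1-t)}\ge2t$ with $t=\bar a$ and $t=b$.

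As $\Theta$ is nondecreasing in $\mu$, we may replace $\mu$ by $\mu_0=4\tau\hat a^2/(\pi a_0k)\le2/(\pi k)$. This gives
$$\Theta\ge1+2a_0\mu_0+(1-\mu_0)\frac{k-1}2\ge1+\frac{8\tau\hat a^2}{\pi k}+\Big(1-\frac2{\pi k}\Big)\frac{k-1}2.$$
The last expression minus the right side of (4) is affine in $\tau\hat a^2\in[0,\frac14]$. It is non-negative at 0. At $\frac14$ it equals
$$\frac k2+\frac3{\pi k}-\frac{17}{16}-\frac1\pi\ge\sqrt{\frac6\pi}-\frac{17}{16}-\frac1\pi>1.3819-1.3809>0.$$
This proves (4).

It remains to show that $\frac7{12}\cdot\frac{ab}{x_e}+\frac5{12}\cdot\frac\Theta{4a}\ge\frac7{12}$. By (4), it suffices that
$$\big(\tfrac1\tau+\tfrac94\hat a^2\big)(a+\tau\bar a)\ge\tfrac{28}5a\bar a.$$
The left side decreases in $\tau$, because $\hat a^2\bar a\le a/4$. At $\tau=1$, the inequality reads $1-5.6\hat a+7.85\hat a^2\ge0$. This holds since $5.6^2<4\cdot7.85$. ∎

*Proof of Theorem 2.* The point $x=x^*$, $y=\mathbf 1_{S^*}$, $W=yy^{\mathsf T}$ is feasible in Step 1, so the program has value at least $\mathrm{OPT}$.

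For each outcome of $p$, the vector $\tilde x_e=x_e\min(\alpha/a,\beta/b,\alpha\beta/x_e)$ satisfies the hypotheses of Lemma 7. We take $\tilde x_e=0$ when $x_e=0$. By Lemma 8, $\mathbb E[w\cdot\tilde x]\ge\frac7{12}\mathrm{OPT}$.

Solving the program and sampling $G$ with finite precision lose an arbitrarily small constant. Deleting arcs does not increase $\sigma$, so Lemma 1 applies. ∎

### D. Proof of Theorem 3

**Construction.** Fix a large integer $K\ge\max(3,1/\sigma_0)$, and let $L=K^3$ and $\eta=K^{-6K}$. Take a unique game for this $\eta$ without isolated vertices. A *point* is a pair $P=(s,x)$, where $s$ is a vertex of the game and $x\in\{\pm1\}^R$. Let $x^{\oplus k}$ be $x$ with coordinate $k$ negated.

The multiset $\mathcal N(P)$ contains one point $(s',x')$ for each neighbor $s'$ of $s$ and each $\nu\in[K]^R$. It is given by $x'_{\pi_{ss'}(k)}=x_k$ if $\nu_k=1$, and $x'_{\pi_{ss'}(k)}=-x_k$ otherwise. This relation is symmetric, including multiplicities.

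Put $n_P=|\mathcal N(P)|=\deg(s)K^R$ and $\Lambda=\sum_Pn_P$. In expectations over points, $P$ has probability $n_P/\Lambda$.

The network has a node $(P,i)$ with $(K+1)K^2n_P$ RF chains for each point $P$ and each *layer* $-K^2<i<L+K^2$. The nodes with $i\le0$ are the macro BSs. Those with $i\ge L$ are called *terminal*. Whenever $i<L$ and $i+j>0$, we add the following arcs of *jump* $j$.

- *Long arcs.* For $j\in[K^2]$ and each $P'\in\mathcal N(P)$, add an arc $(P,i)\to(P',i+j)$ of capacity $2/(jK^2)$.
- *Short arcs.* For $j\in[K]$ and $k\in[R]$, add $K^2n_P$ parallel arcs $((s,x),i)\to((s,x^{\oplus k}),i+j)$ of capacity $1/(jK^3)$.

Finally, add one *collector* and $U$ *leaves*. These are relay BSs with $K$ RF chains each, and $U$ is $K$ times the number of relay BSs that are not leaves. Add one arc from each terminal node to the collector, and one from the collector to every other relay BS. These arcs have capacity $3K\Lambda$.

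The network has polynomial size, obeys the REAL-SU-SM model, and has $\sigma\le1/K$.

**Completeness.** Let a labeling $\ell$ satisfy a fraction $1-\eta$ of the edges. Color each node $((s,x),i)$ by $x_{\ell(s)}$. Use two timeslots of length $1/2$. In each, one color transmits and the other receives. Activate all long arcs from transmitters to receivers, and all short arcs with $k=\ell(s)$ that leave transmitters. A node meets at most $K^2n_P$ long and $K^3n_P$ short active arcs, so both timeslots are feasible.

Over the two timeslots, every long arc with differently colored ends and every short arc with $k=\ell(s)$ is active for time $1/2$. By the symmetry of $\mathcal N$, each node with $0<i<L$ sends exactly as much as it receives.

Arcs of jump $j$ enter the terminal nodes from $j$ different layers. The short arcs therefore deliver $\Lambda/2$ to these nodes. The long arcs deliver an amount between $(1-\eta)(1-1/K)\Lambda$ and $\Lambda$.

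Send all this data to the collector and share it equally among the $(1+1/K)U$ relay BSs, using one arc at a time. This takes additional time at most $1/K$. Scaling to unit length gives
$$\theta^*\ge\big(\tfrac32-O(1/K)\big)\Lambda/U.\tag{5}$$

**Soundness.** Suppose that the game has value at most $\eta$. Give layer $i$ the potential $\min(i^+,L)/L$, and give the collector and the leaves potential 1. The potentials sum to at least $U$. No arc at the collector increases the potential, and an arc of jump $j$ increases it by at most $j/L$. Normalizing the potentials and using (1), we find a half-duplex subgraph $J$ with
$$LU\theta^*\le\frac{2|J_{\rm long}|}{K^2}+\frac{|J_{\rm short}|}{K^3}.\tag{6}$$

Let $F(P,i)=1$ if $(P,i)$ is the tail of an arc of $J$. Let $F(P,i)=-1$ otherwise, including for layers beyond the network. Define
$$A(P,i)=-\mathbb E\,F(P',i+j),$$
where $P'\in\mathcal N(P)$ and $j\in[K^2]$ are uniform. At most $K^2n_P(1+F)(1+A)/4$ long arcs of $J$ leave the node $(P,i)$.

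Call $((s,x),i)$ *rough* if $|A((s,x),i)-A((s,x^{\oplus k}),i)|>2/K$ for some $k$.

**Claim.** *In each layer, a random point is rough with probability at most $1/K$.*

We first finish the proof using the claim. Shifting the layer by $j\le K$ changes $A$ by at most $2j/K^2\le2/K$. So $A$ changes by at most $4/K$ along any short arc whose tail is not rough. Give each node $v$ the charge
$$\chi(v)=\frac{1-F(v)A(v)}2+\frac1K+\mathbf 1[v\text{ is rough}]\in[0,3].$$
Every short arc $(v,v')$ of $J$ has $F(v)=1$ and $F(v')=-1$, and hence $\chi(v)+\chi(v')\ge1$. Therefore $|J_{\rm short}|\le\sum_vr(v)\chi(v)$.

When we substitute both bounds into (6), the terms in $FA$ cancel:
$$\frac{LU\theta^*}\Lambda\le\sum_i\mathbb E_P\Big[\frac{(1+F)(1+A)}2+\Big(1+\frac1K\Big)\chi\Big]\le\sum_i\Big(1+\frac5K+\frac12\mathbb E_P[F+A]\Big).$$
By the symmetry of $\mathcal N$, we have $\mathbb E_PA(P,i)=-K^{-2}\sum_{j=1}^{K^2}\mathbb E_PF(P,i+j)$. So $\sum_i\mathbb E_P[F+A]$ telescopes and is at most $2K^2$. There are fewer than $L+2K^2$ layers, which gives
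$$\theta^*\le\big(1+O(1/K)\big)\Lambda/U.\tag{7}$$
For large $K$, the bound in (7) is less than $\rho$ times the bound in (5). This proves the theorem.

*Proof of the claim.* We use standard Fourier analysis on the cube [20]. Let $\varrho=\sqrt{1-2/K}$. The noise operator $T_\varrho$ multiplies the Fourier coefficients of degree $d$ by $\varrho^d$. Put $D_kg(x)=(g(x)-g(x^{\oplus k}))/2$ and $\operatorname{Inf}_k(g)=\|D_kg\|_2^2$.

Fix a layer $i$. Define
$$g_{s',j}=T_\varrho F((s',\cdot),i+j),\qquad g_s(x)=-\mathbb E_{s',j}\,g_{s',j}(-\pi_{ss'}x),$$
where $s'$ is a uniform neighbor of $s$, $j\in[K^2]$ is uniform, and $(\pi x)_{\pi(k)}=x_k$. Then $A((s,\cdot),i)=T_\varrho g_s$.

Let $I_k(s')=\mathbb E_j\operatorname{Inf}_k(g_{s',j})$. Since $d\varrho^{2d}\le K$ for all $d$, we have $\sum_kI_k(s')\le K$. By convexity,
$$\operatorname{Inf}_k(g_s)\le\mathbb E_{s'}I_{\pi_{ss'}(k)}(s'),$$
and so $\sum_k\operatorname{Inf}_k(g_s)\le K$.

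Let $\mu_s=\max_k\operatorname{Inf}_k(g_s)$, attained at $k_s$. Label the vertices of the game independently. With probability $1/2$, give $s$ the label $k_s$. Otherwise use a distribution that gives each $k$ probability at least $I_k(s)/K$. An edge $ss'$ is satisfied with probability at least $I_{\pi_{ss'}(k_s)}(s')/(4K)$. Averaging over the edges gives $\mathbb E_s\mu_s\le4K\eta$, where $s$ is drawn in proportion to its degree.

The hypercontractive inequality [20, Chapter 9] states that $\|T_\varrho g\|_q\le\|g\|_2$ for $q=1+\varrho^{-2}$. Here $q\le4$ and $q/2-1=1/(K-2)$. As $D_k$ commutes with $T_\varrho$, Markov's inequality gives
$$\Pr_x[\text{rough}]\le K^q\sum_k\|T_\varrho D_kg_s\|_q^q\le K^4\sum_k\operatorname{Inf}_k(g_s)^{q/2}\le K^5\mu_s^{1/(K-2)}.$$
By Jensen's inequality, the average over $s$ is at most $K^5(4K\eta)^{1/(K-2)}\le1/K$. ∎
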